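# Nonparametric Regression on Arbitrary Designs: Global and Local Adaptivity and the Effect of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

On an equispaced design on the line, block thresholding attains the optimal global rate and the optimal adaptive pointwise rate together. We determine how far this extends to designs in $\mathbb R^d$. The noise is Gaussian with known level, risks are measured at the design points, and Hölder smoothness $\alpha\le1$ is expressed through nearest neighbour ranks.

The answer depends on the strict kissing number $\kappa_d$. If $\kappa_d/\log n\to\infty$, there are designs on which no estimator satisfying the usual pointwise oracle inequality is globally rate optimal. For $\alpha<1$ this remains true of estimators that only attain the adaptive pointwise rates, uniformly in the exponent. If $\kappa_d=O(\log n/\log\log n)$, a new block testing estimator achieves both goals on every design, adaptively for $\alpha$ bounded away from zero.

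For $d\ge9\log\log n$ and the worst design, the best global risk under the oracle inequality, with a sufficiently large constant, has order $((d\wedge\log n)/n)^{2\alpha/(1+2\alpha)}$. Our upper and lower bounds agree in their leading constant as the constant in the oracle inequality grows.

**Keywords:** Block thresholding; Global adaptivity; Kissing number; Local adaptivity; Minimax lower bound; Nearest neighbours.

**AMS Subject Classification:** Primary 62G08, Secondary 62G20.

## 1 Introduction

Suppose that we observe

$$y_i=f(x_i)+\epsilon z_i,\qquad i=1,\dots,n=2^J, \tag{1}$$

where $x_1,\dots,x_n\in\mathbb R^d$ are fixed, $\epsilon$ is known, and the $z_i$ are independent standard normal variables. Write $f_i=f(x_i)$ and $\|g\|_n^2=n^{-1}\sum g_i^2$. An estimator has a global risk $E\|\hat f-f\|_n^2$ and local risks $E(\hat f_i-f_i)^2$.

Take first $x_i=i/n$, let $f$ have unknown Hölder exponent $\alpha$, and put

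$$r=r(\alpha)=2\alpha/(1+2\alpha).$$

The best adaptive rate is $n^{-r}$ globally and $(\log n/n)^r$ locally (Lepski (1990), Brown and Low (1996)). Cai (1999a) studied the block thresholding rules of Hall, Kerkyacharian and Picard (1999) under both risks. He found that the global rate calls for blocks of length at least of order $\log n$, and the local rate for blocks of length at most of that order. His BlockShrink estimator uses length $\log n$ and attains both.

Later work has widened this positive result. Cai (1999b) and Cai and Silverman (2001) gave other rules with the same two properties. Cai and Low (2005) treated losses on shrinking neighbourhoods. Schmidt-Hieber (2013) treated all $L^p$ losses at once, and asked in general whether procedures that are optimal for two losses can be replaced by one that is optimal for both.

Among the negative results, that of Cai (2008) concerns rules that pool too few coefficients. Closest to ours is that of Cai, Low and Zhao (2007), which applies to all estimators. They showed that, on a Besov ball whose global and local minimax rates differ, global optimality costs a logarithmic factor in the local risk. This does not produce a conflict for Hölder classes. There the two minimax rates coincide, and the local risk has already been granted a logarithmic factor.

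We show that a conflict exists nevertheless, for all estimators, once the design is arbitrary and the dimension passes a threshold of order $\log\log n$. Each goal alone is insensitive to the design. When smoothness is measured by the number of points in a ball, as in Chaudhuri and Dasgupta (2014), nearest neighbour averages attain either adaptive rate with constants free of $d$. Averaging the local bound gives the global rate $(\log n/n)^r$. We prove that, for $d\ge9\log\log n$, this $\log n$ can be replaced by $d\wedge\log n$ and, on the worst design, by nothing of smaller order. We also identify the leading constant.

Section 2 fixes notation. Section 3 gives the lower bound. Section 4 shows how to form blocks on a design that has no natural partition, and Section 5 uses these blocks to build an estimator that meets the lower bound. Section 6 discusses what remains open. All proofs are in Section 7.

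## 2 Nearest Neighbour Averaging

### 2.1 Windows and function classes

Let $W_i(k)$ be the set of indices of the $k$ design points nearest to $x_i$, including $i$ itself. We call it a *window*. Ties are resolved by one arbitrarily small perturbation of the whole design, so we may assume that there are none. The average of $y$ over $W_i(k)$ is denoted by $\bar y_i(k)$. Throughout, $n\ge16$ and $\mathcal K=\{1,2,4,\dots,n\}$.

Put $\omega_i(k)=\max_{j\in W_i(k)}|f_j-f_i|$. For $0<\alpha\le1$, the local and global Hölder classes are

$$\Lambda^\alpha(M,i)=\{f:\ \omega_i(k)\le M(k/n)^\alpha\text{ for }1\le k\le n\},\qquad \Lambda^\alpha(M)=\bigcap_i\Lambda^\alpha(M,i).$$

This is the fixed design form of the condition of Chaudhuri and Dasgupta (2014). For $x_i=i/n$ it gives the ordinary pointwise and global Hölder conditions at the sample points, up to a factor of at most 3 in $M$.

On every design, the global rate $n^{-r}$ is attainable over $\Lambda^\alpha(M)$ without knowledge of $\alpha$ or $M$ (Lemma 3). It is classical that this rate cannot be improved when $x_i=i/n$.

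### 2.2 Locally adaptive estimators

For $\log n\le L\le n$, the risk of the ideal window at $x_i$, with variance penalty $L$, is

$$\rho_i(f,L)=\min_{1\le k\le n}\{\omega_i(k)^2+\epsilon^2L/k\}.$$

Let $\mathcal A(L,B)$ be the set of estimators, possibly randomized, such that

$$E(\hat f_i-f_i)^2\le B\rho_i(f,L)\qquad\text{for all }f\text{ and all }i. \tag{2}$$

The main case is $L=\log n$. Then (2) is the kind of guarantee given by local bandwidth selection. See Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997), and Kpotufe (2011) for a local choice of the number of neighbours.

With $L=\log n$, the choice $k=\lceil L^{1/(1+2\beta)}n^{r(\beta)}\rceil$ shows that (2) implies, for every $i$ and $0<\beta\le 1$,

$$\sup_{f\in\Lambda^\beta(M,i)}E(\hat f_i-f_i)^2\le B'(\log n/n)^{r(\beta)}, \tag{3}$$

where $B'=B(4M^2+\epsilon^2)$. This is the rate criterion of Cai (1999a), with a constant that is uniform in the point and the exponent.

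### 2.3 Two geometric constants

Call a set $I$ of indices *$k$-separated* if $j\notin W_i(k)$ for all distinct $i,j\in I$. The *packing constant* of the design is

$$H=\max\{k|I|/n:\ 1\le k\le n,\ I\text{ is }k\text{-separated}\}.$$

The *strict kissing number* $\kappa_d$ is the largest number of unit vectors in $\mathbb R^d$ whose pairwise angles all exceed $60^\circ$. By Lemma 1,

$$1\le H\le\kappa_d,\qquad e^{d/8}\le\kappa_d\le3^d. \tag{4}$$

## 3 The Effect of Dimension on Adaptivity

Both $d$ and $L$ may vary with $n$. Define

$$\Phi_n=\log\frac{\kappa_d\wedge n^{1/(1+2\alpha)}}{L},\qquad V(\Phi)=M^{\frac2{1+2\alpha}}\left(\frac{(1+\alpha)(1+2\alpha)}{\alpha^2}\cdot\frac{\epsilon^2\Phi}{n}\right)^{\frac{2\alpha}{1+2\alpha}}.$$

**Theorem 1** *Fix $0<\alpha\le1$ and $M,\epsilon,B,B'>0$, and suppose that $\Phi_n\to\infty$.*

(i). *For every $\eta>0$ and all large $n$, there are a design in $\mathbb R^d$ and a function $f\in\Lambda^\alpha(M)$ such that every $\hat f\in\mathcal A(L,B)$ satisfies*

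$$E\|\hat f-f\|_n^2\ge(1-\eta)V(\Phi_n).$$

(ii). *Let $\alpha<1$ and $L=\log n$. There is $c=c(\alpha)>0$ with the following property. For all large $n$, there are a design in $\mathbb R^d$ and $f\in\Lambda^\alpha(M)$ such that every estimator obeying (3) for all $i$ and all $\beta\in[\alpha,1]$ satisfies*

$$E\|\hat f-f\|_n^2\ge c\,V(\Phi_n).$$

The estimator may have any form, and it may depend on $\alpha$, $M$ and the design. Since $V(\Phi_n)\asymp(\Phi_n/n)^r$, global rate optimality on all designs forces $L$ to be at least of order $\kappa_d\wedge n^{1/(1+2\alpha)}$. Optimal local adaptivity asks for $L$ of order $\log n$. These are opposing demands of the same kind as those on the block length in Cai (1999a), but here they cannot be reconciled once $\kappa_d/\log n\to\infty$.

The design in the proof is a union of stars. Each star has a large central cluster and many small outer clusters, and each outer cluster is closer to the centre than to any other outer cluster. By (2), an outer cluster whose value agrees with the centre must be estimated very accurately. A moderate departure from the centre must therefore be ignored. The kissing number allows so many outer clusters that they contain almost all of the design, and the error is then made almost everywhere.

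## 4 Block Testing and the Choice of Blocks

Suppose that we have a locally adaptive pilot estimate $v$ and a globally adaptive pilot estimate $p$, which differ at $x_i$ by about $\tau$. We would like to report $p_i$. To preserve (2), we must first reject the hypothesis that $f$ is close to $v_i$ throughout $W_i(K)$, at a level of order $\epsilon^2L/(K\tau^2)$, for each large $K$.

For moderate $K$, the nearest neighbours of $x_i$ provide enough evidence. For larger $K$ they do not, and we pool a block of other points of $W_i(K)$ at which $p$ also disagrees with $v_i$. Each block must lie in the window being tested. In addition, no point should belong to too many blocks, since otherwise a few errors of $p$ could spoil many tests. The next result meets both requirements.

**Proposition 1** *For every set $G$ of indices and all integers $1\le K,m\le n$, there are blocks $S_i\subseteq G\cap W_i(K)$, $i\in G$, such that*

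(i). *$|S_i|\le m$ for every $i$;*

(ii). *every index belongs to at most $2m$ blocks;*

(iii). *$|S_i|=m$ for all but at most $4Hnm/K$ of the indices $i\in G$.*

Blocks of size $m$ are called *complete*. The proof obtains the blocks from a maximum flow problem. We fix one solution for each $(G,K,m)$.

## 5 The Estimator and Its Optimality

### 5.1 The estimator

Fix $L\in[\log n,n]$ and a power of two $D\ge8$. Put

$$\delta=1/D,\qquad \sigma_0^2=\epsilon^2/\delta,\qquad\sigma^2=\epsilon^2/(1-2\delta).$$

We first split the data by the usual Gaussian randomization (see Nemirovski (2000)). Let $(w_1,w_2,w_3)=(\delta,\delta,1-2\delta)$, draw independent $\xi_a\sim N(0,\epsilon^2w_a^{-1}I)$, and set $y^{(a)}=y+\xi_a-\sum_bw_b\xi_b$. These three vectors are independent with mean $f$, and their noise levels are $\sigma_0,\sigma_0,\sigma$.

**Step 1: local pilot.** Let $I_i(k)$ be the closed interval $\bar y^{(1)}_i(k)\pm5\sigma_0\sqrt{L/k}$. Intersect these intervals for $k=1,2,4,\dots$ for as long as the intersection is nonempty. Let $v_i$ be the midpoint of the last nonempty intersection. This is the method of Goldenshluger and Nemirovski (1997).

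**Step 2: global pilot.** Let $\hat k\in\mathcal K$ minimize $\|y^{(2)}-\bar y^{(1)}(k)\|_n$. Let $p_i$ be the point of $I_i(1)$ closest to $\bar y_i^{(1)}(\hat k)$.

**Step 3: blocks.** If $p_i=v_i$, report this common value. Otherwise let $\tau_i\in2^{\mathbb Z}$ satisfy $\tau_i\le|p_i-v_i|<2\tau_i$. Put two indices in the same *class* if they have the same $\tau_i$ and the same value of $\lfloor2v_i/\tau_i\rfloor$ modulo 6. Apply Proposition 1 to each class and all $K,m\in\mathcal K$, obtaining blocks $S_i(K,m)$.

**Step 4: tests.** Fix $i$ and write $\tau=\tau_i$. For $K\in\mathcal K$ put $s=s(K)=K\tau^2/(\sigma^2L)$. Call $K$ *active* if $11\sigma_0\sqrt{L/K}\le\delta\tau$. For each active $K$, consider the hypothesis

$$\mathcal H_{iK}:\quad|f_j-v_i|\le\delta\tau\quad\text{for all }j\in W_i(K).$$

For $h\in\mathcal K$ with $h\ge D$, divide $W_i(h)$ by rank into $D$ consecutive groups of equal size. Let $Y_1,\dots,Y_D$ be the averages of $y^{(3)}$ over these groups, and put

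$$T_h=\Big\{\frac hD\sum_{a=1}^D(Y_a-v_i)^2\Big\}^{1/2}.$$

Reject $\mathcal H_{iK}$ if either of the following holds.

(a) For some $h\in\mathcal K$ with $D\vee(\sigma^2/\tau^2)\le h\le K$,

$$T_h>\sigma\sqrt D+\sigma\sqrt{2\log s}+2\delta\tau\sqrt h.$$

(b) For some $K',m\in\mathcal K$ with $K'\le K$ and $m\tau^2\ge128\sigma^2\log(sL^2)$, the block $S=S_i(K',m)$ is complete and

$$\frac1m\sum_{j\in S}\operatorname{sign}(p_j-v_i)\,(y_j^{(3)}-v_i)>\frac\tau4.$$

**Step 5.** Put $\hat f_i=p_i$ if $\mathcal H_{iK}$ is rejected for every active $K$, which includes the case where no $K$ is active. Otherwise put $\hat f_i=v_i$.

The procedure uses neither $\alpha$ nor $M$. By Jensen's inequality, the risk bounds below also hold for its nonrandomized version $E(\hat f\mid y)$.

### 5.2 Local adaptivity

**Theorem 2** *There is a constant $B$, depending only on $D$, such that $\hat f\in\mathcal A(L,B)$ for every design in every dimension.*

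### 5.3 Global adaptivity

For a design with packing constant $H$, let

$$\Phi^+=\max\Big\{0,\ \log\frac{(H\log L)\wedge n^{1/(1+2\alpha)}}{L}\Big\}.$$

**Theorem 3** *Given $\alpha_0\in(0,1]$ and $\eta>0$, one can choose $D$ so that, for all $\alpha\in[\alpha_0,1]$ and $M>0$,*

$$\sup_{f\in\Lambda^\alpha(M)}E\|\hat f-f\|_n^2\le(1+\eta)V(\Phi^+)+Cn^{-r}. \tag{5}$$

*The constant $C$ depends only on $D,\alpha,M$ and $\epsilon$.*

To compare this with Theorem 1, define

$$R_n(d,L,B)=\sup_{x_1,\dots,x_n\in\mathbb R^d}\ \inf_{\hat f\in\mathcal A(L,B)}\ \sup_{f\in\Lambda^\alpha(M)}E\|\hat f-f\|_n^2.$$

**Corollary 1** *Fix $0<\alpha\le1$ and $M,\epsilon>0$. If $\Phi_n/\log\log L\to\infty$, then*

$$\liminf_{n\to\infty}\frac{R_n(d,L,B)}{V(\Phi_n)}\ge1\ \text{ for every }B,\qquad\lim_{B\to\infty}\limsup_{n\to\infty}\frac{R_n(d,L,B)}{V(\Phi_n)}=1. \tag{6}$$

*For $L=\log n$ and every sufficiently large fixed $B$, the following hold.*

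(i). *If $\kappa_d=O(\log n/\log\log n)$, in particular if $d\le0.9\log\log n$, then $R_n=O(n^{-r})$.*

(ii). *If $\kappa_d/\log n\to\infty$, then $n^rR_n\to\infty$.*

(iii). *If $d\ge9\log\log n$, then (6) holds and*

$$R_n\asymp\Big(\frac{d\wedge\log n}{n}\Big)^{2\alpha/(1+2\alpha)}.$$

For $\alpha<1$, Theorem 1(ii) shows that the statements about rates in (i)–(iii) are unchanged if (2) is replaced by (3).

### 5.4 Denoising property

BlockShrink returns the zero function on pure noise with probability tending to one. We can add this property at negligible cost. Take $L=\log n$. Put $\hat f^*=0$ if

$$\|\hat f\|_n^2\le\epsilon^2L^2/n\quad\text{and}\quad|\bar y_i(k)|\le3\epsilon\sqrt{L/k}\ \text{ for all }i,k, \tag{7}$$

and put $\hat f^*=\hat f$ otherwise.

**Theorem 4** *With $B$ as in Theorem 2, the estimator $\hat f^*$ belongs to $\mathcal A(\log n,B+30)$. Under the conditions of Theorem 3 it satisfies (5), with $2\eta$ in place of $\eta$ and with $C$ depending also on $\eta$. If $f\equiv0$, then*

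$$P(\hat f^*\equiv0)\ge1-B/\log n-n^{-2}.$$

## 6 Concluding Remarks

On arbitrary designs, simultaneous global and local adaptivity survives up to dimension of order $\log\log n$. Beyond that its price grows with the dimension, until the full logarithmic penalty returns at $d\asymp\log n$. The proofs of Theorems 2–4 use only that the windows $W_i(k)$ are nested, have size $k$ and start from $\{i\}$. They therefore apply in any metric space.

The lower bound concerns the least favourable design, and it relies on measuring smoothness by rank. We make no such claim for a typical random design, or when local adaptivity is required only over Hölder classes defined by Euclidean distance. We also do not determine whether $n^{-r}$ is attainable when $\kappa_d$ lies between the orders $\log n/\log\log n$ and $\log n$. The constants in Section 5.1 were chosen to simplify the proofs, and we have not studied the estimator numerically.

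## 7 Proofs

We prove Theorems 2, 3 and 4 first, then Theorem 1 and Corollary 1, and finally Proposition 1. We use the standard bounds $P(|Z|>t)\le e^{-t^2/2}$ for a standard normal $Z$, and $P(\chi_D>\sqrt D+t)\le e^{-t^2/2}$.

### 7.1 Preparatory results

The first lemma is standard geometry. For the angle argument, see Stone (1977), Miller, Teng, Thurston and Vavasis (1997) and Aldaz (2018).

**Lemma 1** *The inequalities (4) hold.*

*Proof:* Taking $k=1$ gives $H\ge1$. Let $I$ be $k$-separated. An index $j\in I$ lies in only one of the windows $W_i(k)$, $i\in I$. If $j\notin I$ lies in the windows of two indices $i,i'\in I$, then $x_ix_{i'}$ is strictly the longest side of the triangle $x_ix_jx_{i'}$. The angle at $x_j$ therefore exceeds $60^\circ$. Thus each index lies in at most $\kappa_d$ of these windows, and $k|I|\le\kappa_dn$.

Now take $\kappa_d$ unit vectors with pairwise angles above $60^\circ$. The balls of radius $1/2$ about them are disjoint and lie in a ball of radius $3/2$, so $\kappa_d\le3^d$. By maximality, the closed $60^\circ$ caps about them cover the sphere. Each such cap has normalized measure at most $e^{-d/8}$ (Ball (1997), Lemma 2.2), so $\kappa_d\ge e^{d/8}$. ∎

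Let $K_i^\circ$ be the largest $k\in\mathcal K$ with $\omega_i(k)^2\le\sigma_0^2L/k$, and put $b_i=\sigma_0\sqrt{L/K_i^\circ}$. Let $\Omega_i$ be the event that

$$|\bar y_i^{(1)}(k)-E\bar y_i^{(1)}(k)|\le4\sigma_0\sqrt{L/k}\quad\text{for all }k\in\mathcal K.$$

**Lemma 2** (i). *$b_i^2\le2\rho_i(f,L)/\delta$.*

(ii). *On $\Omega_i$ we have $f_i\in I_i(1)$ and $|v_i-f_i|\le10b_i$.*

(iii). *Every random variable $X$ with values in $I_i(1)$ satisfies $E(X-f_i)^21_{\Omega_i^c}\le C\sigma_0^2Ln^{-3}$, where $C$ is an absolute constant.*

*Proof:* If $k<2K_i^\circ$, then $\sigma_0^2L/k\ge b_i^2/2$. If $k\ge2K_i^\circ$, then $\omega_i(k)^2\ge\omega_i(2K_i^\circ)^2>b_i^2/2$. This gives (i).

On $\Omega_i$, the value $f_i$ lies in $I_i(k)$ for all $k\in\mathcal K$ with $k\le K_i^\circ$. Hence $v_i$ and $f_i$ both lie in $I_i(K_i^\circ)$, which has length $10b_i$. This gives (ii).

Finally, $P(\Omega_i^c)\le(J+1)e^{-8L}\le n^{-7}$ and $|X-f_i|\le|y_i^{(1)}-f_i|+5\sigma_0\sqrt L$. The Cauchy–Schwarz inequality gives (iii). ∎

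**Lemma 3** *If $f\in\Lambda^\alpha(M)$, then $E\|p-f\|_n^2\le Cn^{-r}$, where $C$ depends only on $M$ and $\sigma_0$.*

*Proof:* Write $g_k=\bar y^{(1)}(k)$ and fix $k\in\mathcal K$ with $n^r\le k<2n^r$. Then

$$E\|g_k-f\|_n^2\le M^2(k/n)^{2\alpha}+\sigma_0^2/k\le Cn^{-r}.$$

In the Euclidean norm, the definition of $\hat k$ gives

$$\|g_{\hat k}-f\|^2-\|g_k-f\|^2\le2\langle y^{(2)}-f,\,g_{\hat k}-g_k\rangle\le2\zeta\|g_{\hat k}-g_k\|.$$

Here, given $y^{(1)}$, the variable $\zeta$ is the largest absolute value of at most $J$ variables with law $N(0,\sigma_0^2)$. Hence $\|g_{\hat k}-f\|\le\|g_k-f\|+2\zeta$, with $E\zeta^2\le J\sigma_0^2$. Projection on $I_i(1)$ does not increase the error on $\Omega_i$, and Lemma 2(iii) covers $\Omega_i^c$. ∎

**Lemma 4** (i). *$\tau_i\le10\sigma_0\sqrt L$, and every active $K$ satisfies $K>D$ and $s\ge121/\delta^2$.*

(ii). *If $i$ and $j$ are in the same class, then $|p_j-v_i|>\tau_i/2$.*

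*Proof:* Both pilots lie in $I_i(1)$, which bounds $\tau_i$. The rest of (i) follows from the definition of an active $K$ and from $\sigma_0\ge\sigma$.

For (ii), write $\tau=\tau_i=\tau_j$. Either $|v_i-v_j|<\tau/2$ or $|v_i-v_j|>5\tau/2$. In both cases the claim follows from $\tau\le|p_j-v_j|<2\tau$. ∎

### 7.2 Proof of Theorem 2

In this proof $C$ depends only on $D$. Condition on $y^{(1)}$ and $y^{(2)}$, which fixes the pilots and the blocks. We first show that a true hypothesis $\mathcal H_{iK}$ is rejected with probability at most $C/s$.

Under the hypothesis, $T_h\le\delta\tau\sqrt h+\sigma\chi_D$. The probability of (a) is therefore at most

$$\sum_{h\in\mathcal K,\ h\tau^2\ge\sigma^2}s^{-1}\exp\{-\delta^2\tau^2h/(2\sigma^2)\}\le C/s.$$

Each statistic in (b) has mean at most $\delta\tau\le\tau/8$ and variance $\sigma^2/m$. It exceeds $\tau/4$ with probability at most $\exp\{-m\tau^2/(128\sigma^2)\}\le1/(sL^2)$. There are at most $(J+1)^2\le9L^2$ such statistics. This proves the claim.

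Suppose now that $\Omega_i$ occurs and $p_i\ne v_i$. If $K_i^\circ$ is not active, then $|p_i-v_i|<2\tau<22b_i/\delta$. If it is active, then for $j\in W_i(K_i^\circ)$,

$$|f_j-v_i|\le\omega_i(K_i^\circ)+10b_i\le11b_i\le\delta\tau.$$

So $\mathcal H_{iK_i^\circ}$ is true, and the conditional expectation of $(\hat f_i-v_i)^2$ is at most

$$4\tau^2\cdot C/s(K_i^\circ)=4C\sigma^2L/K_i^\circ\le4Cb_i^2.$$

Together with Lemma 2(ii), these bounds give $E(\hat f_i-f_i)^21_{\Omega_i}\le Cb_i^2$. Parts (i) and (iii) of Lemma 2 finish the proof, since $\rho_i(f,L)\ge\epsilon^2L/n$. ∎

### 7.3 Proof of Theorem 3

Put

$$\varphi(w)=(1-w^\alpha)_+^2,\qquad\gamma=\int_0^1\varphi(w)\,dw=\frac{2\alpha^2}{(1+\alpha)(1+2\alpha)},\qquad\lambda=\sqrt{\gamma-2\delta}-7\delta.$$

Choose $D$ so large that $\lambda>0$ and $\gamma\le(1+\eta)(1-2\delta)\lambda^2$ for all $\alpha\in[\alpha_0,1]$. Constants may now depend on $D,\alpha,M$ and $\epsilon$. By Theorem 2, it is enough to consider large $n$.

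For $t>0$ let $h(t)=n(t/M)^{1/\alpha}$ and $U(t)=t^2h(t)/\sigma^2$. Then, for a constant $c>0$,

$$t^2=M^{2/(1+2\alpha)}(\sigma^2U(t)/n)^r,\qquad h(t)=c\,n^rU(t)^{1-r}. \tag{8}$$

Define $\Delta_*$ by $U(\Delta_*)=(2\Phi^+/\lambda^2)\vee U_0$, where $U_0$ is a large constant. By (8),

$$\Delta_*^2\le(1+\eta)V(\Phi^+)+Cn^{-r}. \tag{9}$$

Condition again on $y^{(1)}$ and $y^{(2)}$, and put $\Delta_i=|v_i-f_i|$. Call $i$ *regular* if $\Delta_i\ge\Delta_*$ and $|p_i-f_i|\le\Delta_i/2$. For every $i$,

$$(\hat f_i-f_i)^2\le\Delta_*^2+5(p_i-f_i)^2+\Delta_i^2\,1\{i\text{ is regular and }\hat f_i=v_i\}. \tag{10}$$

By (9) and Lemma 3, it suffices to bound the conditional expectation of the last term, averaged over $i$, by $Cn^{-r}+C\|p-f\|_n^2$.

Fix a regular $i$, and write $\Delta=\Delta_i$, $\tau=\tau_i$ and $u=U(\tau)$. Then

$$\Delta/4<\tau\le3\Delta/2,$$

so $u$ and $U(\Delta)$ are within a factor depending only on $\alpha$. By taking $U_0$ large, we make $u$, $h(\tau)$ and $h(\Delta)$ as large as needed. Put

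$$s_\tau=e^{\Phi^+}u^3.$$

**The power of test (a).** For an active $K$, let $\bar h=K\wedge h(\Delta)$, and let $h$ be the least power of two with $h\ge\bar h$. Then $h\le K$ and $h<2\bar h$. This $h$ is allowed in (a), by Lemma 4(i) if $\bar h=K$ and by the choice of $U_0$ otherwise.

If $j$ has rank $q$ among the neighbours of $i$, then

$$\operatorname{sign}(f_i-v_i)(f_j-v_i)\ge\Delta\{1-(q/h(\Delta))^\alpha\}.$$

The function $\varphi$ is nonincreasing and bounded by 1. The value of $T_h^2$ in the absence of noise is therefore at least

$$\Delta^2\frac hD\sum_{a=1}^D\varphi\Big(\frac{ah}{D\bar h}\Big)\ge\Delta^2\Big(\gamma\bar h-\frac hD\Big)\ge(\gamma-2\delta)\Delta^2\bar h.$$

Put $\mu=\Delta\sqrt{\bar h}/\sigma$. Projecting on the direction of the mean gives $T_h/\sigma\ge\sqrt{\gamma-2\delta}\,\mu-Z_h$, where $Z_h$ is standard normal. Also $2\delta\tau\sqrt h\le5\delta\sigma\mu$. Hence $\mathcal H_{iK}$ is rejected on the event $\{Z_h<\delta\mu\}$, provided that

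$$(\lambda+\delta)\mu\ge\sqrt D+\sqrt{2\log s}. \tag{11}$$

The following three cases cover all active $K$.

**Case 1: $K<h(\Delta)$.** Here $\mu^2\ge4sL/9$, so (11) holds for large $n$. By Lemma 4(i), $P(Z_h\ge\delta\mu)\le e^{-26L}$. There are at most $J+1$ values of $K$, and $\Delta^2\le CL$. The contribution to (10) is at most $C/n$.

**Case 2: $K\ge h(\Delta)$ and $s\le s_\tau$.** The same $h$ serves for all these $K$, and $\mu^2=U(\Delta)$. We have $\lambda\mu\ge\sqrt{2\Phi^+}$. For $U_0$ large we also have $\delta\mu\ge\sqrt D+\sqrt{6\log u}$. Thus (11) holds. By (8), the contribution is at most

$$\Delta^2e^{-\delta^2U(\Delta)/2}\le Cn^{-r}.$$

**Case 3: $s>s_\tau$.** Put $\bar s=n\tau^2/(\sigma^2L)$. By (8), for $U_0$ large,

$$s\le\bar s\le n^{1/(1+2\alpha)}u^3/L.$$

This case can therefore occur only if $e^{\Phi^+}<n^{1/(1+2\alpha)}/L$. The definition of $\Phi^+$ then gives

$$Ls_\tau\ge Hu^3\log L. \tag{12}$$

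Two blocks will handle all such $K$. Let $K_1$ be the least $K\in\mathcal K$ with $s(K)>s_\tau$, and let $K_2$ be the least with $s(K)>Ls_\tau$. If $K_2$ does not exist, omit it in what follows. Let $m_1,m_2\in\{1,2,4,\dots\}$ be the least values such that

$$m_1\tau^2\ge128\sigma^2\log(s_\tau L^3),\qquad m_2\tau^2\ge128\sigma^2\log(\bar sL^2).$$

These four numbers depend on $i$ only through $\tau$.

Since $\Phi^+\le Cu$ and $\tau^2/\sigma^2=u/h(\tau)\le u$, we have $m_1\tau^2/\sigma^2\le Cu\log L$. Lemma 4(i) gives $\tau^2/\sigma^2\le CL$ and $\bar s\le Cn$, so $m_2\tau^2/\sigma^2\le CL$. On the other hand, (12) gives $K_1\tau^2/\sigma^2\ge Hu^3\log L$ and $K_2\tau^2/\sigma^2\ge Hu^3L$. Hence

$$m_a/K_a\le C/(Hu^2),\qquad a=1,2. \tag{13}$$

The constant in (13) does not depend on $U_0$. For $U_0$ large it follows that $m_a\le K_a$, so $m_a\in\mathcal K$.

The pair $(K_1,m_1)$ is allowed in (b) whenever $s_\tau<s\le Ls_\tau$. The pair $(K_2,m_2)$ is allowed whenever $s>Ls_\tau$. By Lemma 4(ii),

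$$\operatorname{sign}(p_j-v_i)(f_j-v_i)>\tau/2-|p_j-f_j|\qquad\text{for }j\in S_i(K_a,m_a).$$

All hypotheses of Case 3 are therefore rejected, unless one of the following three things happens for $a=1$ or $a=2$.

*The block is incomplete.* There are at most six classes for each $\tau$. By Proposition 1(iii) and (13), at most $Cn/u^2$ indices with a given $\tau$ are affected. By (8), each has $\Delta^2\le16\tau^2=Cn^{-r}u^r$. The relevant values of $u$ exceed 1 and lie in a geometric progression with ratio at least 8. The average contribution is at most

$$Cn^{-r}\sum_u u^{r-2}\le Cn^{-r}.$$

*The block is complete, and the average of $|p_j-f_j|$ over it exceeds $\tau/8$.* Then

$$\Delta^2\le16\tau^2\le\frac{1024}{m_a}\sum_{j\in S_i(K_a,m_a)}(p_j-f_j)^2.$$

By Proposition 1(ii), the sum of these bounds over a class $G$ is at most $2048\sum_{j\in G}(p_j-f_j)^2$. The classes are disjoint, so the average contribution is at most $C\|p-f\|_n^2$.

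*The block is complete, and its statistic falls at least $\tau/8$ below its mean.* This has probability at most $\exp\{-m_a\tau^2/(128\sigma^2)\}\le1/s_\tau\le u^{-3}$. The contribution is at most $16\tau^2u^{-3}\le Cn^{-r}$.

Adding the three cases gives the required bound on the last term of (10). ∎

### 7.4 Proof of Theorem 4

On the event (7), for every $k$,

$$|f_i|\le\omega_i(k)+3\epsilon\sqrt{L/k}+|\bar y_i(k)-E\bar y_i(k)|.$$

Squaring and choosing the best $k$ shows that the local risk increases by at most $30\rho_i(f,L)$. The global bound follows from $\|\hat f^*-f\|_n\le\|\hat f-f\|_n+\epsilon L/\sqrt n$.

If $f\equiv0$, Theorem 2 gives $E\|\hat f\|_n^2\le B\epsilon^2L/n$. By Markov's inequality, the first condition in (7) fails with probability at most $B/L$. The second fails with probability at most $n^2e^{-9L/2}\le n^{-2}$. ∎

### 7.5 Proof of Theorem 1

We use the two point superefficiency argument of Lepski (1990) and Brown and Low (1996), with the extremal Hölder profile familiar from Korostelev (1993) and Lepski and Spokoiny (1997). The design is built so that the argument applies to a single function at almost every point.

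Write $\Phi=\Phi_n$, and fix $0<\eta\le1/10$ and $0<a<1$. With $\gamma$ as in Section 7.3, define $h$ and $A$ by

$$A=M(h/n)^\alpha,\qquad\gamma hA^2=2a\epsilon^2\Phi.$$

Then $A^2=a^rV(\Phi)$ and $h\asymp n^r\Phi^{1/(1+2\alpha)}$. Put

$$k=\lfloor\eta\gamma h\rfloor,\qquad K=\lceil hLe^{(1-2\eta)\Phi}\rceil,\qquad N=\lfloor Le^{(1-\eta)\Phi}\rfloor.$$

Since $\Phi\to\infty$ and $Le^\Phi=\kappa_d\wedge n^{1/(1+2\alpha)}$, we have

$$N=o(\kappa_d),\qquad K=o(Nk),\qquad Nk=O(n\Phi e^{-\eta\Phi})=o(n). \tag{14}$$

**The design.** Take a strict kissing configuration of size $\kappa_d$. At least half of it lies strictly on one side of a generic hyperplane through the origin. For large $n$, there are therefore unit vectors $u_1,\dots,u_N$ and $\nu$ such that $\langle u_l,\nu\rangle>0$ and $|u_l-u_{l'}|>1$ for $l\ne l'$.

A *star* consists of a *hub* and $N$ *clusters*. The hub has $K'\ge K$ points $-m\theta\nu$, $m=1,\dots,K'$. The $l$-th cluster consists of $k$ points near $u_l$, which we call *leaves*. Note that

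$$|u_l+m\theta\nu|^2=1+2m\theta\langle u_l,\nu\rangle+m^2\theta^2$$

increases strictly with $m$. If we take $\theta>0$ small, and then the clusters tight enough, the following hold.

- The nearest neighbours of a leaf are first its own cluster, and then the hub points in the order $m=1,\dots,K'$.
- The nearest neighbours of a hub point are the points of the hub. Among the neighbours of hub point $m$, hub point $m'$ has rank greater than $|m-m'|$.

Place $\lfloor n/(Nk+K)\rfloor$ stars far apart. Take $K'=K$ in all of them except one, whose hub absorbs the remaining points. The two properties above are expressed by strict inequalities, so they survive a perturbation that removes ties. By (14), the number of leaves is $(1-o(1))n$.

**The function.** Let $f$ equal $A$ at every leaf, and $(A-M(m/n)^\alpha)_+$ at point $m$ of every hub. To see that $f\in\Lambda^\alpha(M)$, let $j$ have rank $q$ among the neighbours of $i$. If $q\ge h$, then $|f_j-f_i|\le A\le M(q/n)^\alpha$. Suppose that $q<h$, so that $q<K$. If $i$ is a leaf, then $j$ is either in its cluster or is point $q-k$ of its hub. If $i$ is hub point $m$, then $j$ is a point $m'$ of the same hub with $|m-m'|<q$. In both cases $|f_j-f_i|\le M(q/n)^\alpha$, because $\alpha\le1$.

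**Comparison at a leaf.** Fix a leaf $i$. Let $g$ equal zero on the cluster and the hub of $i$, and equal $f$ elsewhere. Then $g$ vanishes on $W_i(K)$, and

$$\sum_j(f_j-g_j)^2\le kA^2+A^2\sum_{m\ge1}\varphi(m/h)\le(1+\eta)\gamma hA^2=2(1+\eta)a\epsilon^2\Phi.$$

Under $P_f$, the log likelihood ratio $\ell=\log(dP_f/dP_g)$ is thus normal, with mean at most $(1+\eta)a\Phi$ and variance equal to twice its mean.

Suppose that, for constants $C$ and $b>(1+\eta)a$, the estimator satisfies at every leaf

$$E_g\hat f_i^2\le CA^2e^{-b\Phi}. \tag{15}$$

Choose $b'$ strictly between $(1+\eta)a$ and $b$. Then

$$P_f(|\hat f_i|>\eta A)\le e^{b'\Phi}P_g(|\hat f_i|>\eta A)+P_f(\ell>b'\Phi)\le C\eta^{-2}e^{-(b-b')\Phi}+O(1/\Phi).$$

This tends to zero, uniformly over the leaves and over such estimators. Since $f_i=A$ at each leaf,

$$E_f\|\hat f-f\|_n^2\ge(1-o(1))(1-\eta)^2a^rV(\Phi). \tag{16}$$

It remains to verify (15). For large $n$ we have $hA^2\ge\epsilon^2$, and hence

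$$\epsilon^2L/K\le A^2e^{-(1-2\eta)\Phi}. \tag{17}$$

**Part (i).** Since $\rho_i(g,L)\le\epsilon^2L/K$, inequalities (2) and (17) give (15) with $b=1-2\eta$. We may take $a=1-3\eta$. As $\eta$ is arbitrarily small, (16) proves the claim.

**Part (ii).** Take $\eta=1/10$ and define $\beta_0$ by $A=M(K/n)^{\beta_0}$. Since $h<K<n$, we have $\beta_0>\alpha$. Put $\beta=\beta_0\wedge1$. The function $g$ vanishes on $W_i(K)$ and satisfies $0\le g\le A$, so $g\in\Lambda^\beta(M,i)$. Thus (3) gives $E_g\hat f_i^2\le B'(L/n)^{r(\beta)}$.

If $\beta_0\le1$, then by (17),

$$\frac{(L/n)^{r(\beta)}}{A^2}=M^{-2}\Big(\frac{M^2L}{KA^2}\Big)^{r(\beta)}\le Ce^{-4r\Phi/5}.$$

If $\beta_0>1$, we use $A^2\ge cn^{-r}$, $r<2/3$ and $\Phi\le\log n=L$ to obtain

$$\frac{(L/n)^{2/3}}{A^2}\le CL^{2/3}n^{-(2/3-r)}\le Ce^{-(2/3-r)\Phi/2}.$$

So (15) holds with $b=\min\{4r/5,\ (2/3-r)/2\}$, which does not depend on $a$. Taking $a=b/2$ in (16) completes the proof. ∎

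### 7.6 Proof of Corollary 1

When $\Phi_n\ge0$, (4) gives $\Phi^+\le\Phi_n+\log\log L$ for every design in $\mathbb R^d$. Theorems 1–3 then yield (6).

Let $L=\log n$. In case (i), $\Phi^+$ is bounded, and Theorems 2 and 3 apply. The stated range of $d$ is covered because $0.9\log3<1$. In case (ii), $\Phi_n\to\infty$, and Theorem 1 applies. In case (iii), (4) gives $e^{d/72}\le\kappa_d/L\le3^d$. Hence $\Phi_n\asymp d\wedge\log n$ and $\Phi_n/\log\log L\to\infty$. ∎

### 7.7 Proof of Proposition 1

We use the augmenting path method of Ford and Fulkerson (1962). Among all families of blocks satisfying (i) and (ii), choose one that maximizes $\sum_i|S_i|$. Put $N_i=(G\cap W_i(K))\setminus S_i$, and write $i\to i'$ if $N_i\cap S_{i'}\ne\emptyset$. Let $X$ consist of the indices with incomplete blocks, together with all indices that can be reached from them by arrows. Put $Z=\bigcup_{i\in X}N_i$.

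We claim that every $j\in Z$ lies in exactly $2m$ blocks. Suppose that some $j\in Z$ lies in fewer. There is a path $i_0\to\dots\to i_q$ of distinct indices such that $S_{i_0}$ is incomplete and $j\in N_{i_q}$. Choose $j_a\in N_{i_{a-1}}\cap S_{i_a}$ for $1\le a\le q$, and put $j_{q+1}=j$. Add $j_1$ to $S_{i_0}$, and replace $j_a$ by $j_{a+1}$ in $S_{i_a}$ for $1\le a\le q$. Only $S_{i_0}$ changes size, and only $j$ changes the number of blocks to which it belongs. Each increases by one, which contradicts maximality.

If $j\in Z$ lies in $S_{i'}$, then $i'\in X$ by the definition of the arrows. Counting memberships gives

$$2m|Z|\le\sum_{i\in X}|S_i|\le m|X|.$$

The set $Y=X\setminus Z$ therefore has at least $|X|/2$ elements. For $i\in Y$, the set $Y$ does not meet $N_i$. So $Y\cap W_i(K)\subseteq S_i$, and this intersection has at most $m$ elements, one of which is $i$.

Join two elements of $Y$ if either lies in the window of size $K$ of the other. Every nonempty $Y'\subseteq Y$ spans at most $(m-1)|Y'|$ edges, and so has a vertex of degree at most $2m-2$ in $Y'$. Repeatedly select such a vertex and delete it together with its neighbours. This produces a $K$-separated set of size at least $|Y|/(2m)$. By the definition of $H$,

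$$|X|\le2|Y|\le4Hnm/K.$$

Since $X$ contains every index with an incomplete block, (iii) follows. ∎
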